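\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pt}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\G}{\mathcal{G}(\mathbb{R}^d)}
\newcommand{\OT}{OT_2^\epsilon}

\title{Differentiating Entropy-Regularized Optimal Transport\\
With the Duality Gap and Fatou's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the derivative of the entropy-regularized Wasserstein-2 cost in one
marginal. Mallery, Murphy and Aeron proved that, for a subgaussian target, this
derivative exists at every measure with a finite second moment and equals the
entropic potential. Their proof rests on a stability theorem for entropic
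potentials. We give a proof of about a page that assumes only the existence of
the potentials. The standard argument discards a duality gap. We keep it,
observe that it forces the required convergence, and finish with Fatou's lemma.
The resulting formula for the directional derivative needs no subgaussian
assumption. We also show that this assumption is necessary for differentiability
at every measure, and we extend the theorem to the Sinkhorn divergence,
answering a question of the same authors.
\end{abstract}

\section{INTRODUCTION}

Barycenters for entropy-regularized optimal transport are a practical way to
average data that come as probability measures \citep{cuturi,janati}.
\citet{mma} use them both to build new measures from a reference family and to
assign coordinates to a given measure. Their fixed point equation for
barycenters, their quadratic program for the coordinates, and their sample
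complexity bounds all draw on one theorem [Theorem 2.2, \citealp{mma}]: if the
target is subgaussian, then the regularized cost is differentiable in the source
measure, and the derivative is the entropic potential.

The formula is easy to guess from duality. The difficulty is that the potential
moves when the source measure is perturbed, and the perturbation may have heavy
tails or place mass where the source has none. Earlier proofs control this motion
by compactness. In this paper we show that the difference quotient itself
supplies the control, so that no compactness argument is needed.

Section \ref{sec:notation} fixes notation, and Sections \ref{sec:contrib} and
\ref{sec:related} describe our contributions and their sources. The theorem and
the plan of its proof are in Section \ref{sec:analytic}, and two complements are
in Section \ref{sec:further}. Complete proofs are in the Appendix.

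\subsection{Notation and Background}\label{sec:notation}

\noindent\textbf{Notation:} We write $\Pt$ for the probability measures $\mu$ on
$\R^d$ with $M_2(\mu):=\int\|x\|^2d\mu<\infty$, and $\mathbb{E}(\mu)$ for the mean
of $\mu$. The class $\G$ of subgaussian measures consists of the probability
measures $\nu$ with $\int e^{a\|y\|^2}d\nu<\infty$ for some $a>0$. We set
$c(x,y):=\frac12\|x-y\|^2$ and $(f\oplus g)(x,y):=f(x)+g(y)$. The couplings of
$\mu$ and $\nu$ form the set $\Pi(\mu,\nu)$.

Fix $\epsilon>0$. For $\mu,\nu\in\Pt$, let
\[
\OT(\mu,\nu):=\inf_{\zeta\in\Pi(\mu,\nu)}\int c\,d\zeta
+\epsilon KL(\zeta\|\mu\otimes\nu)\in[0,\infty).
\]
The minimizer has density $e^{(f\oplus g-c)/\epsilon}$ with respect to
$\mu\otimes\nu$, for a pair $(f,g)$ of \emph{entropic potentials}
(Proposition \ref{prop:exist}). We always use the version of $f$ given by
\begin{equation}\label{eq:ext}
f(x)=-\epsilon\log\int e^{(g(y)-c(x,y))/\epsilon}d\nu(y)\in[-\infty,\infty)
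\qquad\text{for every }x\in\R^d,
\end{equation}
and denote it by $f^\epsilon_{\mu\to\nu}$. It is determined up to an additive
constant. Our notion of derivative is that of \citet{mma}.

\begin{definition}\label{def:der}
A continuous function $u:\R^d\to\R$ is a \emph{derivative} of
$\mathcal{F}:\Pt\to\R$ at $\mu$ if, for every $\rho\in\Pt$, it is integrable with
respect to $\chi:=\rho-\mu$ and
\[
\lim_{t\to0^+}\frac{\mathcal{F}(\mu+t\chi)-\mathcal{F}(\mu)}{t}=\int u\,d\chi .
\]
\end{definition}

\subsection{Main Contributions}\label{sec:contrib}

\subsubsection{A Short Proof of Differentiability}

We prove the theorem of \citet{mma} in full (Theorem \ref{thm:main}). The only
result we import is the existence of potentials for a fixed pair of marginals,
which is needed even to state the theorem. Two observations do the work.
\begin{itemize}
\item The usual upper bound on the difference quotient is an identity with a
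nonnegative term left out. This term measures the distance from the perturbed
potentials to the original ones, and the identity shows that it is small. This
replaces the stability theory.
\item An upper bound on the difference quotient needs only an upper bound on the
limiting potentials, and this is the direction in which Fatou's lemma works. We
therefore need no uniform lower bounds, equicontinuity, or convergence of
normalizing constants.
\end{itemize}

\subsubsection{The Role of the Subgaussian Assumption}

Our limit argument applies to every target in $\Pt$ (Proposition \ref{prop:dir}).
Subgaussianity is used once, to show that the single function
$f^\epsilon_{\mu\to\nu}$ is continuous with quadratic growth.
Proposition \ref{prop:sharp} shows that it cannot be weakened in
Theorem \ref{thm:main}. Proposition \ref{prop:sink} shows that the self-transport
term of the Sinkhorn divergence needs no such assumption.

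\subsection{Related Work}\label{sec:related}

Bounding a difference quotient by exchanging the optimal potentials of two
problems is a standard device; see Chapter 7 of \citet{santambrogio}. It was
applied to the entropic cost on compact spaces by \citet{feydy}, and for two
subgaussian marginals by \citet{janati}.

The closest work is \citet{mma}, whose proof occupies their Appendices B.2--B.4.
They obtain convergence in probability of the potentials from Theorem 2.1 and
Corollary 2.4 of \citet{nw23}, which rest on a ten-step compactness construction.
They then identify the normalization of the limit through uniform integrability,
upgrade to pointwise convergence, and conclude using two-sided bounds that are
uniform along the perturbation. They also sketch a second route, modeled on
\citet{mena}, through uniform gradient bounds, the Arzel\`a--Ascoli theorem and
identification of the limit. These are the only earlier proofs we know at this
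level of generality. We share their starting point, and like them we pass from
$g$ to $f$ through \eqref{eq:ext}.

Our individual tools are known. Writing a duality gap as a relative entropy
(Lemma \ref{lem:gap}) is classical; see \citet{csiszar} and \citet{nutz}. The
Jensen bounds \eqref{eq:jensen} and the estimate in Lemma \ref{lem:reg} follow
\citet{mena} and also appear in \citet{mma}. Freezing one variable to split a
convergent sequence $f_n\oplus g_n$ is familiar from the existence theory
\citep{rt,nutz}. \citet{nw22} use a summable subsequence, and Fatou's lemma under
the Jensen bounds, in their study of the limit $\epsilon\to0$. The Hilbert space
representation behind Proposition \ref{prop:sink} comes from work on compact
spaces by \citet{feydy} and \citet{lavenant}. What we add is the use of these
tools through the two observations above.

\section{ANALYTIC PROPERTIES OF $\OT(\cdot,\nu)$}\label{sec:analytic}

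The following is Theorem 2.2 of \citet{mma}.

\begin{theorem}\label{thm:main}
Let $\nu\in\G$. At every $\mu\in\Pt$, the potential $f^\epsilon_{\mu\to\nu}$ is a
derivative of $\OT(\cdot,\nu):\Pt\to\R$. Any other derivative at $\mu$ differs
from it by a constant.
\end{theorem}

We treat the limit in Definition \ref{def:der} separately from the regularity of
the potential.

\begin{proposition}\label{prop:dir}
Let $\mu,\rho,\nu\in\Pt$ and $\mu_t:=(1-t)\mu+t\rho$. Then
\[
\lim_{t\to0^+}\frac{\OT(\mu_t,\nu)-\OT(\mu,\nu)}{t}
=\int f^\epsilon_{\mu\to\nu}\,d\rho-\int f^\epsilon_{\mu\to\nu}\,d\mu
\in[-\infty,\infty).
\]
\end{proposition}

\begin{lemma}\label{lem:reg}
Let $\mu\in\Pt$ and $\nu\in\G$. Then $f^\epsilon_{\mu\to\nu}$ is continuous, and
$|f^\epsilon_{\mu\to\nu}(x)|\le C(1+\|x\|^2)$ for some constant $C$ and all $x$.
\end{lemma}

Here is the idea of Proposition \ref{prop:dir}; the details are in
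Appendix \ref{app:main}. Let $\Delta_t$ be the difference quotient and let
$h_t=f_t\oplus g_t$ be the sum of the potentials for $(\mu_t,\nu)$. Let $D_t\ge0$
be the amount by which $\int h_t\,d(\mu\otimes\nu)$ falls short of
$\OT(\mu,\nu)$. Since $\mu_t$ is affine in $t$,
\[
\Delta_t+\frac{1-t}{t}D_t=\int h_t\,d(\rho\otimes\nu)-\OT(\mu,\nu).
\]
Jensen's inequality bounds the right side from above, so $D_t=O(t)$ as long as
$\Delta_t$ is bounded below. But $D_t$ is the integral of a convex function of
$h_t-h_0$ that vanishes only at zero. Hence $h_t\to h_0$ almost everywhere for
$\mu\otimes\nu$, along a summable sequence of times. Two applications of Fatou's
lemma then bound the limit of the right side by its value at $t=0$.

\section{SHARPNESS AND THE SINKHORN DIVERGENCE}\label{sec:further}

The results of this section are not used in the proof of Theorem \ref{thm:main}.
The first is a converse to it.

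\begin{proposition}\label{prop:sharp}
Let $\nu\in\Pt$. If $\OT(\cdot,\nu)$ has a derivative at the Dirac mass
$\delta_0$, then $\nu\in\G$.
\end{proposition}

The second concerns the Sinkhorn divergence
$\mathcal{S}^\epsilon_2(\mu,\nu):=\OT(\mu,\nu)-\frac12\OT(\mu,\mu)-\frac12\OT(\nu,\nu)$.
After their Corollary 2.4, \citet{mma} leave open whether the barycenter
functional $\sum_j\lambda_j\mathcal{S}^\epsilon_2(\cdot,\nu_j)$, with subgaussian
$\nu_j$, is differentiable on all of $\Pt$. The lack of such a result is also
noted in Section 2.1 of \citet{hardion}. Keeping the gap term answers this
question as well.

\begin{proposition}\label{prop:sink}
At every $\mu\in\Pt$, the functional $\mu\mapsto\frac12\OT(\mu,\mu)$ has
derivative $f^\epsilon_{\mu\to\mu}$. Consequently, for $\nu_1,\dots,\nu_m\in\G$
and weights $\lambda_j\ge0$ summing to one,
$\sum_j\lambda_j\mathcal{S}^\epsilon_2(\cdot,\nu_j)$ has derivative
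$\sum_j\lambda_jf^\epsilon_{\mu\to\nu_j}-f^\epsilon_{\mu\to\mu}$ at every
$\mu\in\Pt$.
\end{proposition}

\section{CONCLUSIONS AND OPEN PROBLEMS}

Along a mixture of marginals, the duality gap provides all the stability needed
to differentiate the entropic cost. We have not addressed two natural questions:
(a) for a target that is not subgaussian, at which source measures does the
derivative exist; and (b) which assumptions on the measures give a rate of
convergence in Proposition \ref{prop:dir}?

\appendix

\section{BACKGROUND}

From now on $\epsilon=1$, and we write $OT$ for $OT^1_2$. Nothing is lost: the
dilation $x\mapsto x/\sqrt\epsilon$ reduces to this case, divides costs and
potentials by $\epsilon$, and preserves $\Pt$, $\G$ and mixtures.

\subsection{Background on Subgaussian Measures}

\citet{mma} call $\nu$ subgaussian if, for some $\sigma>0$, one has
$\int e^{\langle v,y\rangle^2/\sigma^2}d\nu\le2$ for all unit vectors $v$. This
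agrees with our definition. Their condition gives ours because
$e^{\|y\|^2/(d\sigma^2)}\le\frac1d\sum_ie^{y_i^2/\sigma^2}$. Ours gives theirs
because $\int e^{a\|y\|^2}d\nu\to1$ as $a\to0^+$, by dominated convergence.

\subsection{Background on Entropic Potentials}

We use the following standard result, which defines the potentials.

\begin{proposition}\label{prop:exist}
(Section 4 in \citealp{nutz}; see also Section 1 in \citealp{nw22})
Let $\alpha,\nu\in\Pt$. There are real-valued $f\in L^1(\alpha)$ and
$g\in L^1(\nu)$ such that
\[
\zeta:=e^{f\oplus g-c}\,(\alpha\otimes\nu)\in\Pi(\alpha,\nu).
\]
They are unique almost everywhere up to the shifts $(f+C,g-C)$, $C\in\R$, and they
are the maximizers of the dual problem. The coupling $\zeta$ is optimal, and
$OT(\alpha,\nu)=\int f\,d\alpha+\int g\,d\nu$.
\end{proposition}

The first marginal constraint says that \eqref{eq:ext} holds $\alpha$-a.e., so
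imposing it everywhere changes $f$ only on an $\alpha$-null set. The second says
that $g(y)=-\log\int e^{f(x)-c(x,y)}d\alpha(x)$ for $\nu$-a.e.\ $y$. Jensen's
inequality in these two equations gives, for every $x$ and $\nu$-a.e.\ $y$,
\begin{equation}\label{eq:jensen}
f(x)\le\int c(x,\cdot)\,d\nu-\int g\,d\nu,\qquad
g(y)\le\int c(\cdot,y)\,d\alpha-\int f\,d\alpha .
\end{equation}

\section{PROOFS FOR SECTION \ref{sec:analytic}}\label{app:main}

\subsection{Proof of Proposition \ref{prop:dir}}

Let $\psi(u):=e^u-1-u$. Then $\psi\ge0$, and $\psi(u_n)\to0$ implies $u_n\to0$.

\begin{lemma}\label{lem:gap}
Let $\alpha,\alpha',\nu\in\Pt$. Let $h=f\oplus g$ and $h'=f'\oplus g'$ be the sums
of the potentials for $(\alpha,\nu)$ and $(\alpha',\nu)$, and let $\zeta$ be the
optimal coupling for $(\alpha,\nu)$. If $f'\in L^1(\alpha)$, then
\[
OT(\alpha,\nu)-\int h'\,d(\alpha\otimes\nu)=\int\psi(h'-h)\,d\zeta\ \ge 0 .
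\]
\end{lemma}

\begin{proof}
Since $\zeta$ has marginals $\alpha$ and $\nu$, the left side equals
$\int(h-h')\,d\zeta$. It remains to note that
$\int e^{h'-h}d\zeta=\iint e^{h'-c}\,d\nu\,d\alpha=1$, because by \eqref{eq:ext}
the inner integral is $1$ wherever $f'$ is finite.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:dir}:}
For $t\in[0,1)$, let $(f_t,g_t)$ be any potentials for $(\mu_t,\nu)$, and put
\[
h_t:=f_t\oplus g_t,\qquad V_t:=OT(\mu_t,\nu)=\int h_t\,d(\mu_t\otimes\nu).
\]
Add the two bounds \eqref{eq:jensen} and use $V_t\ge0$ and $\mu_t\le\mu+\rho$. For
every $x$ and $\nu$-a.e.\ $y$, we get
\begin{equation}\label{eq:H}
h_t(x,y)\le H(x,y):=\int c(x,\cdot)\,d\nu+\int c(\cdot,y)\,d(\mu+\rho),
\end{equation}
and $H\in L^1(\rho\otimes\nu)$. We must show that $\Delta_t:=(V_t-V_0)/t$ tends to
\[
L:=\int f_0\,d\rho-\int f_0\,d\mu=\int h_0\,d(\rho\otimes\nu)-V_0
\in[-\infty,\infty).
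\]

\emph{Lower bound.} If $L>-\infty$, then $f_0\in L^1(\mu_t)$, and
Lemma \ref{lem:gap} with $(\alpha,\alpha')=(\mu_t,\mu)$ gives
$V_t\ge\int h_0\,d(\mu_t\otimes\nu)=V_0+tL$. So $\Delta_t\ge L$ in all cases. It
remains to show that $\ell:=\limsup_{t\to0^+}\Delta_t$ is at most $L$, and we may
assume $\ell>-\infty$.

\smallskip
\emph{The gap forces convergence.} For $t\in(0,1)$ we have
$f_t\in L^1(\mu_t)=L^1(\mu)\cap L^1(\rho)$. Let $\zeta$ be the optimal coupling for
$(\mu,\nu)$. Lemma \ref{lem:gap} with $(\alpha,\alpha')=(\mu,\mu_t)$ gives
\[
D_t:=V_0-\int h_t\,d(\mu\otimes\nu)=\int\psi(h_t-h_0)\,d\zeta\ge0 .
\]
Since $V_t=(1-t)(V_0-D_t)+t\int h_t\,d(\rho\otimes\nu)$, we obtain
\begin{equation}\label{eq:key}
\Delta_t+\frac{1-t}{t}D_t=\int h_t\,d(\rho\otimes\nu)-V_0 .
\end{equation}
Choose $0<t_n\le2^{-n}$, $n\ge1$, with $\Delta_{t_n}\to\ell$. The numbers
$\Delta_{t_n}$ are bounded below, and by \eqref{eq:H} the right side of
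\eqref{eq:key} is bounded above. Hence $D_{t_n}=O(2^{-n})$, so
$\sum_n\psi(h_{t_n}-h_0)$ is $\zeta$-integrable and therefore finite $\zeta$-a.e.
As $\zeta$ has a positive density with respect to $\mu\otimes\nu$, it follows that
$h_{t_n}\to h_0$ $(\mu\otimes\nu)$-a.e.

By Fubini's theorem there is a point $x_0$, at which $f_0$ and all the $f_{t_n}$
are finite, such that $h_{t_n}(x_0,\cdot)\to h_0(x_0,\cdot)$ $\nu$-a.e. Shift each
pair $(f_{t_n},g_{t_n})$ so that $f_{t_n}(x_0)=f_0(x_0)$. This leaves $h_{t_n}$
unchanged, and now $g_{t_n}\to g_0$ $\nu$-a.e.

\smallskip
\emph{Upper bound.} By \eqref{eq:ext} and Fatou's lemma, for \emph{every}
$x\in\R^d$,
\[
\liminf_n e^{-f_{t_n}(x)}=\liminf_n\int e^{g_{t_n}(y)-c(x,y)}d\nu(y)
\ge e^{-f_0(x)} .
\]
Thus $\limsup_nf_{t_n}\le f_0$ everywhere, and so $\limsup_nh_{t_n}\le h_0$
$(\rho\otimes\nu)$-a.e. Drop the nonnegative gap term in \eqref{eq:key} and apply
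Fatou's lemma to $H-h_{t_n}\ge0$:
\[
\ell\le\limsup_n\int h_{t_n}\,d(\rho\otimes\nu)-V_0
\le\int h_0\,d(\rho\otimes\nu)-V_0=L .
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:reg}}

Let $(f,g)$ be potentials for $(\mu,\nu)$, and take $a>0$ with
$\int e^{a\|y\|^2}d\nu<\infty$. The second bound in \eqref{eq:jensen} reads
$g(y)\le\frac12\|y\|^2-\langle\mathbb{E}(\mu),y\rangle+C_0$ for a constant $C_0$.
Hence, for $\nu$-a.e.\ $y$ and all $x$,
\[
g(y)-c(x,y)\le C_0+\langle x-\mathbb{E}(\mu),y\rangle
\le C_0+\frac{\|x-\mathbb{E}(\mu)\|^2}{4a}+a\|y\|^2 .
\]
The positive integral in \eqref{eq:ext} is therefore at most $e^{C(1+\|x\|^2)}$
for some $C$, and it is continuous in $x$ by dominated convergence. So $f$ is
continuous and $f(x)\ge-C(1+\|x\|^2)$. The first bound in \eqref{eq:jensen} is the
matching upper bound. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By Lemma \ref{lem:reg}, $f:=f^\epsilon_{\mu\to\nu}$ is continuous and integrable
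against every measure in $\Pt$. By Proposition \ref{prop:dir}, it is a derivative
at $\mu$. If $u$ is another, then taking $\rho=\delta_x$ in
Definition \ref{def:der} gives $u(x)-\int u\,d\mu=f(x)-\int f\,d\mu$ for every $x$.
So $u-f$ is constant. \qed

\section{PROOFS FOR SECTION \ref{sec:further}}

\subsection{Proof of Proposition \ref{prop:sharp}}

For $\mu=\delta_0$ we may take $g(y)=\frac12\|y\|^2$. Then
$f(x)=\frac12\|x\|^2-\Lambda(x)$, where
$\Lambda(x):=\log\int e^{\langle x,y\rangle}d\nu(y)\in(-\infty,\infty]$. If a
derivative exists, the limit in Proposition \ref{prop:dir} is finite, so
$\int\Lambda\,d\rho<\infty$ for every $\rho\in\Pt$.

It follows that $\Lambda(x)\le C(1+\|x\|^2)$ for some $C>0$ and all $x$. Otherwise
there would be points $x_n$ with $\Lambda(x_n)\ge2^n(1+\|x_n\|^2)$. The probability
measure $\rho$ proportional to $\sum_n2^{-n}(1+\|x_n\|^2)^{-1}\delta_{x_n}$ would
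then lie in $\Pt$ and have $\int\Lambda\,d\rho=\infty$.

Let $Z$ be a standard Gaussian vector in $\R^d$ and let $0<2Cr^2<1$. By Tonelli's
theorem,
\[
\int e^{r^2\|y\|^2/2}d\nu(y)=\mathbb{E}\,e^{\Lambda(rZ)}
\le e^C\,\mathbb{E}\,e^{Cr^2\|Z\|^2}<\infty .
\]
Hence $\nu\in\G$. \qed

\subsection{Proof of Proposition \ref{prop:sink}}

Let $\alpha\in\Pt$. By symmetry and the uniqueness in
Proposition \ref{prop:exist}, the two potentials for $(\alpha,\alpha)$ can be
shifted to agree $\alpha$-a.e. Write $s_\alpha$ for the resulting version
\eqref{eq:ext}, so that $\frac12OT(\alpha,\alpha)=\int s_\alpha\,d\alpha\ge0$.

The functions $\varphi_x(z):=(2/\pi)^{d/4}e^{-\|z-x\|^2}$ satisfy
$\langle\varphi_x,\varphi_y\rangle_{L^2}=e^{-c(x,y)}$. In particular they are unit
vectors in $L^2(\R^d)$ that depend continuously on $x$. Put
$\Phi_\alpha(z):=\int\varphi_y(z)e^{s_\alpha(y)}d\alpha(y)$. By Tonelli's theorem
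and \eqref{eq:ext}, for all $x\in\R^d$ and $\alpha,\beta\in\Pt$,
\begin{equation}\label{eq:feature}
\langle\varphi_x,\Phi_\alpha\rangle_{L^2}=e^{-s_\alpha(x)},\qquad
\langle\Phi_\alpha,\Phi_\beta\rangle_{L^2}=\int e^{s_\alpha-s_\beta}d\alpha .
\end{equation}
Taking $\beta=\alpha$ shows that $\|\Phi_\alpha\|_{L^2}=1$. The first identity then
shows that $s_\alpha$ is continuous and, by the Cauchy--Schwarz inequality,
nonnegative. Together with \eqref{eq:jensen}, this gives
\begin{equation}\label{eq:sbound}
0\le s_\alpha(x)\le\|x\|^2+M_2(\alpha).
\end{equation}
The second identity and the inequality $e^u\ge1+u$ give
\begin{equation}\label{eq:sgap}
\tfrac12\|\Phi_\alpha-\Phi_\beta\|_{L^2}^2
=1-\int e^{s_\alpha-s_\beta}d\alpha\le\int(s_\beta-s_\alpha)\,d\alpha .
\end{equation}

Now fix $\mu,\rho\in\Pt$ and let $\chi=\rho-\mu$ and $\mu_t=\mu+t\chi$. Put
$w_t:=\frac12OT(\mu_t,\mu_t)$ and $E_t:=\frac12\|\Phi_{\mu_t}-\Phi_\mu\|_{L^2}^2$.
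Applying \eqref{eq:sgap} to $(\mu,\mu_t)$ and to $(\mu_t,\mu)$ yields
\[
\int s_{\mu_t}\,d\chi+\frac{E_t}{t}\ \le\ \frac{w_t-w_0}{t}\ \le\
\int s_\mu\,d\chi-\frac{E_t}{t}.
\]
By \eqref{eq:sbound}, both integrals are bounded uniformly in $t$, so $E_t=O(t)$.
The first identity in \eqref{eq:feature} now gives $s_{\mu_t}\to s_\mu$ pointwise.
By \eqref{eq:sbound} and dominated convergence,
$\int s_{\mu_t}d\chi\to\int s_\mu\,d\chi$. Since $E_t\ge0$, we conclude that
$(w_t-w_0)/t\to\int s_\mu\,d\chi$. This proves the first claim, as $s_\mu$ equals
$f^\epsilon_{\mu\to\mu}$ up to a constant. The second follows from
Theorem \ref{thm:main} by linearity. \qed

\end{document}
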